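\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Sym}{\mathrm{Sym}_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of Universality for Sharpness Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware training penalizes a function of the loss Hessian, and many such functions are in use. Tahmasebi, Soleymani, Bahri, Jegelka, and Jaillet showed that a single family of penalties is \textit{universal}: in dimension $d$, any continuous function of the Hessian eigenvalues is, on a compact set, a continuous function of $d$ averages computed from the Hessian quadratic form. We give a short proof of their theorem, whose only calculation is one integration by parts. It needs no diagonalization, no evaluation of a Gaussian integral, no convergence condition, no interpolation, and no continuous selection of roots. Our averages do not depend on the domain, so the theorem also holds without compactness. Separately, we show that on compact sets one average is enough, although it is a discontinuous function of the Hessian.
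\end{abstract}

\section{Introduction}

An overparameterized model has many minimizers of its training loss, and Sharpness-Aware Minimization (SAM) \citep{foret} tries to select a flat one. Its variants measure flatness differently, for instance by the largest eigenvalue of the Hessian or by the trace \citep{wen}. \citet{tahmasebi} unified these notions through the $(\phi,\psi,\mu)$-sharpness measures. To form one, draw a direction from $\mu$, apply test functions $\psi$ to the curvature in that direction, average, and combine the averages by $\phi$. Their main result (Theorem 1 there) says that $d$ averages can express every continuous function of the $d$ eigenvalues on a compact set.

Their proof uses exponential test functions. These have to be adapted to the domain so that the averages are finite, and the eigenvalues are then reconstructed in several stages. How much of this work does the theorem require?

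In this paper, we show that most of it can be avoided by testing against $t^k/k!$. Each of these functions is the derivative of the next, so integration by parts gives a triangular system relating the averages to the traces of the powers of the Hessian. Hence the averages distinguish different spectra, and universality follows.

Our contributions are as follows:
\begin{itemize}
\item We give a three-paragraph proof of the \textit{universality} theorem of \citet{tahmasebi}, at full strength (Theorem~\ref{thm:univ}).
\item We deduce that compactness can be dropped, and that $\phi$ can be chosen polynomial when the target is a symmetric polynomial (Corollary~\ref{cor:global}).
\item As a complement, not used in the short proof, we show that a \textit{single} average is universal on compact sets, even for functions of the whole Hessian (Theorem~\ref{thm:one}).
\end{itemize}

\section{Related Work}

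The closest work is \citet{tahmasebi}, which contains the only earlier proof of the theorem that we know. We keep their choice of Gaussian directions. They also observe that the moments of the Hessian quadratic form are polynomials in the eigenvalues, and they obtain the squared Frobenius norm from the first two. Our proof continues that example to the first $d$ moments. For more on exponential averages of Gaussian perturbations, see \citet{gong}.

Moments of Gaussian quadratic forms are a classical subject. The recursion \eqref{eq:rec} below is known and goes back at least to \citet{ruben}. \citet{hillier} treat it by generating functions and give a related recursion in the elementary symmetric polynomials. We derive it from Gaussian integration by parts \citep{stein}, a standard way to obtain moment recursions.

Power sums, together with the continuity of the inverse map on a compact set, were used by \citet{zaheer} to represent permutation-invariant functions. The end of our proof follows their pattern. \citet{wagstaff} show that continuity governs the number of features needed in that setting. Theorem~\ref{thm:one} uses the interlacing of digits behind Lebesgue's space-filling curve, as in \citet[Theorem 2]{schmidt}. The inner function there is discontinuous, and our additional step is to write it as an average of dilates of a continuous function.

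\section{Background}

\subsection{Setting}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices. The eigenvalue vector $\lambda(H)$ of $H\in\Sym$ is listed with multiplicity and in decreasing order, so it lies in the closed set $\Lambda:=\{\lambda\in\R^d:\lambda_1\ge\dots\ge\lambda_d\}$. We write $[m]:=\{1,\dots,m\}$.

\begin{definition}[$(\phi,\psi,\mu)$-sharpness measure; \citealp{tahmasebi}]\label{def}
Let $\phi:\R^m\to\R$ and $\psi=(\psi_1,\dots,\psi_m):\R\to\R^m$ be continuous, and let $\mu=\mu_1\otimes\dots\otimes\mu_m$ be a product of Borel measures on $\R^d$. Whenever the integrals exist, put
\[
S(H;\phi,\psi,\mu):=\phi\Big(\int\psi_1\big(\tfrac12v^\top Hv\big)\,d\mu_1(v),\ \dots,\ \int\psi_m\big(\tfrac12v^\top Hv\big)\,d\mu_m(v)\Big).
\]
The sharpness of a training loss $L$ at $x$ is this quantity for $H=\nabla^2L(x)$.
\end{definition}

The loss enters only through its Hessian, so we state all results for matrices.

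\subsection{Background on the Tools}

The proof of Theorem~\ref{thm:univ} uses three textbook facts.

\textbf{Integration by parts.} For $v\sim\calN(0,I_d)$ and any polynomial map $W:\R^d\to\R^d$,
\begin{equation}\label{eq:ibp}
\E\big[v^\top W(v)\big]=\E\big[\dv W(v)\big],
\end{equation}
because the divergence of $W(v)e^{-\|v\|_2^2/2}$ has integral zero.

\textbf{Newton's identities.} The power sums $p_j=\sum_i\lambda_i^j$ and the elementary symmetric polynomials $s_k$ of $\lambda\in\R^d$ satisfy $s_0=1$ and $ks_k=\sum_{j=1}^k(-1)^{j-1}p_js_{k-j}$ for $k\in[d]$. Thus $p_1,\dots,p_d$ determine $\prod_i(z-\lambda_i)$, and hence $\lambda$ up to order.

\textbf{Tietze's theorem.} A continuous real function on a closed subset of $\R^m$ has a continuous extension to $\R^m$.

\section{Expressive Power and Universality}

Theorem 1 of \citet{tahmasebi} asserts that a representation exists with $m\le d$, continuous $\phi$ and $\psi$, and a product probability measure $\mu$. We prove it with $\psi$ and $\mu$ fixed in advance.\footnote{The original statement reads ``$x\in\calA$''. Since $S$ is evaluated at the eigenvalues, it is the eigenvalue vector that must lie in $\calA$, and the original proof uses $\calA$ in this way. If one prefers unordered eigenvalues and a symmetric $S$, apply Theorem~\ref{thm:univ} to the continuous function that $S$ induces on the compact set of sorted points of $\calA$.}

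\begin{theorem}[Universality for functions of the eigenvalues]\label{thm:univ}
Let $m=d$, and let $\mu_k=\calN(0,I_d)$ and $\psi_k(t)=t^k/k!$ for $k\in[d]$. For every compact $\calA\subseteq\R^d$ and every continuous $S:\calA\to\R$, there is a continuous $\phi:\R^d\to\R$ such that
\[
S(\lambda(H))=S(H;\phi,\psi,\mu)\qquad\text{for all $H\in\Sym$ with $\lambda(H)\in\calA$.}
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:univ}. It rests on the following identity for the averages $a_k:=\E[\psi_k(\frac12v^\top Hv)]$, where $a_0=1$:
\begin{equation}\label{eq:rec}
2k\,a_k=\sum_{j=1}^k\tr(H^j)\,a_{k-j}.
\end{equation}

For comparison, the original proof has five steps:
\begin{enumerate}
\item Diagonalize $H$, using the rotation invariance of the Gaussian measure.
\item Evaluate $\E\exp(\frac\sigma2v^\top Hv)=\prod_i(1-\sigma\lambda_i)^{-1/2}$.
\item Choose $d$ values of $\sigma$ for which this integral converges throughout $\calA$.
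\item Take inverse squares and invert a Vandermonde matrix to find the polynomial $\prod_i(1-z\lambda_i)$.
\item Recover the eigenvalues continuously from this polynomial, whose roots are their reciprocals and whose degree drops when $H$ is singular.
\end{enumerate}
One application of \eqref{eq:ibp} replaces the first two steps. The third disappears, since our integrands are polynomials. Newton's identities take the place of the fourth. The fifth is not needed, since a continuous injection on a compact set has a continuous inverse. Both arguments must finally extend $\phi$ to all of $\R^d$. This is left implicit in the original, and it is our only use of Tietze's theorem.

The exponential averages diverge once the eigenvalues leave a fixed range. Ours are always finite, which gives a global statement.

\begin{corollary}[Universality without compactness]\label{cor:global}
Theorem~\ref{thm:univ} holds for every closed set $\calA\subseteq\R^d$, including $\calA=\R^d$. If $S$ is a symmetric polynomial, then $\phi$ can be chosen to be a polynomial.
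\end{corollary}

The proof is in Appendix~\ref{app:global}.

\begin{example}
By \eqref{eq:rec}, $\tr H=2a_1$ and $\tr(H^2)=4a_2-2a_1^2$. The second formula is the one behind Frob-SAM \citep{tahmasebi}. For $d=2$ we also obtain $\det H=3a_1^2-2a_2$, which holds for singular and indefinite $H$ as well.
\end{example}

\section{The Number of Averages}

The value $m=d$ is optimal for averages that are independent of $S$ and continuous in $H$, provided that $\calA\cap\Lambda$ has an interior point. Indeed, taking $S(\lambda)=\lambda_i$ for each $i$ shows that the averages at $H=\mathrm{diag}(\lambda)$ determine $\lambda\in\calA\cap\Lambda$. By Brouwer's invariance of domain, no nonempty open subset of $\R^d$ injects continuously into $\R^m$ when $m<d$.

However, Definition~\ref{def} requires only $\phi$ and $\psi$ to be continuous, and an average of an unbounded continuous function can have jumps. This leaves room for a much smaller $m$.

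\begin{theorem}[Universality with one average]\label{thm:one}
Let $\calK\subseteq\Sym$ be compact. There are a Borel probability measure $\mu$ on $\R^d$ and a continuous $\psi:\R\to\R$ with the following property. For every continuous $S:\calK\to\R$, there is a continuous $\phi:\R\to\R$ such that $S(H)=S(H;\phi,\psi,\mu)$ for all $H\in\calK$, the integral being absolutely convergent.
\end{theorem}

The proof is in Appendix~\ref{app:one}.

Since $\lambda(H)$ is continuous in $H$ and $\|\lambda(H)\|_2=\|H\|_F$, the theorem applies to $\calK=\{H:\lambda(H)\in\calA\}$ for compact $\calA$. So the bound $m\le d$ in the original theorem can be replaced by $m=1$. The construction stores the whole Hessian in the digits of one number, and we do not propose it for computation.

\section{Conclusion}

Universality of the $(\phi,\psi,\mu)$-sharpness measures reduces to the fact that the first $d$ moments of a Gaussian quadratic form determine its spectrum. This takes one integration by parts and holds for all symmetric matrices at once. The count $d$ is optimal for continuous averages chosen independently of the target, and on compact sets it falls to one without continuity. It would be interesting to characterize the individual targets that admit a representation by a few continuous averages.

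\appendix

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

\begin{proof}
We first prove \eqref{eq:rec}. Let $v\sim\calN(0,I_d)$ and $Q:=\frac12v^\top Hv$. Set $\psi_0:=1$ and $\psi_{-1}:=0$, so that $\nabla_v\,\psi_n(Q)=\psi_{n-1}(Q)Hv$ for $0\le n\le d$. Fix $k\in[d]$ and put
\[
T_j:=\E\big[\psi_{k-j}(Q)\,v^\top H^jv\big],\qquad j\in[k+1].
\]
Then $T_1=2ka_k$ and $T_{k+1}=0$. For $j\in[k]$, applying \eqref{eq:ibp} to $W(v)=\psi_{k-j}(Q)H^jv$ gives
\[
T_j=\tr(H^j)\,a_{k-j}+T_{j+1}.
\]
Summing over $j\in[k]$ yields \eqref{eq:rec}.

The trace $\tr(H^j)$ is the power sum $p_j$ of $\lambda(H)$. By \eqref{eq:rec} and induction, $(a_1,\dots,a_d)=F(\lambda(H))$ for a polynomial map $F:\R^d\to\R^d$. Conversely, $p_k$ has coefficient $a_0=1$ in \eqref{eq:rec}, so $a_1,\dots,a_d$ determine $p_1,\dots,p_d$ one after another. By Newton's identities, $F$ is injective on $\Lambda$.

The restriction of $F$ to the compact set $\calA\cap\Lambda$ therefore has a compact image and a continuous inverse $F^{-1}$. By Tietze's theorem, $S\circ F^{-1}$ extends from this image to a continuous $\phi:\R^d\to\R$. Whenever $\lambda(H)\in\calA$, we get $S(H;\phi,\psi,\mu)=\phi(F(\lambda(H)))=S(\lambda(H))$.
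\end{proof}

\section{Proof of Corollary~\ref{cor:global}}\label{app:global}

\begin{proof}
By \eqref{eq:rec}, we have $\lambda_1=2a_1$ if $d=1$, and $\|\lambda\|_2^2=4a_2-2a_1^2$ if $d\ge2$. So any sequence in $\Lambda$ whose image under $F$ converges is bounded, and has a convergent subsequence. It follows that $F$ maps closed subsets of $\Lambda$ to closed subsets of $\R^d$. For closed $\calA$, the restriction of $F$ to $\calA\cap\Lambda$ thus has a closed image and a continuous inverse, and Tietze's theorem applies as before.

A symmetric polynomial is a polynomial in $s_1,\dots,s_d$. These are polynomials in $p_1,\dots,p_d$ by Newton's identities, and hence in $a_1,\dots,a_d$ by \eqref{eq:rec}.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

For $0\le h<1$, write $h=\sum_{j\ge0}b_j(h)2^{-j-1}$ with digits $b_j(h)\in\{0,1\}$, infinitely many of which are zero. Set $b_j(-h):=-b_j(h)$, so that the expansion holds on $(-1,1)$.

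\begin{lemma}\label{lem:digits}
For every integer $B\ge3$, there is a continuous $g:\R\to\R$ such that
\[
\sum_{j\ge0}B^{-j}g(2^jh)=\sum_{j\ge0}B^{-j}b_j(h)\qquad\text{for all $|h|<1$,}
\]
with absolute convergence.
\end{lemma}

\begin{proof}
We construct $g$ on $[0,\infty)$ with $g(0)=0$ and treat $h\ge0$. The odd extension then covers $h<0$.

For an integer $n\ge0$, let $G(n)$ be the number obtained by reading the binary digits of $n$ in base $B$. Thus $G(2n)=BG(n)$, $G(2n+1)=BG(n)+1$, and $G(n+1)\ge G(n)+1$. Interpolate $G$ linearly between consecutive integers, and put $D(t):=BG(t)-G(2t)$. This function is affine between consecutive multiples of $\frac12$, and
\[
D(n)=0,\qquad D\big(n+\tfrac12\big)=\tfrac B2\big(G(n+1)-G(n)\big)-1\ge0.
\]
Hence $D\ge0$.

Let $y_j:=B^{1-j}G(2^jh)$. Then $y_0=Bh$ and $y_j-y_{j+1}=B^{-j}D(2^jh)\ge0$. For $n_j:=\lfloor2^jh\rfloor$ we have $B^{1-j}G(n_j)=\sum_{i<j}B^{-i}b_i(h)$. For the infinitely many $j$ with $b_{j-1}(h)=0$, the integer $n_j$ is even, so $G(n_j+1)=G(n_j)+1$ and $y_j$ is within $B^{1-j}$ of this partial sum. The monotone sequence $y_j$ therefore tends to $\sum_{i\ge0}B^{-i}b_i(h)$, and telescoping gives
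\[
\sum_{j\ge0}B^{-j}D(2^jh)=Bh-\sum_{j\ge0}B^{-j}b_j(h).
\]
Also $\sum_{j\ge0}B^{-j}(B-2)2^jh=Bh$. Both series have nonnegative terms, so $g(t):=(B-2)t-D(t)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $N:=d(d+1)/2$. List the vectors $r(e_i+e_j)$, $1\le i\le j\le d$, as $u_1,\dots,u_N$, where $e_i$ are the standard basis vectors and $r>0$. By polarization, as in \citet[Theorem 2]{tahmasebi}, the numbers $h_\ell(H):=\frac12u_\ell^\top Hu_\ell$ are linear coordinates on $\Sym$. Choose $r$ so small that $|h_\ell|<1$ on $\calK$ for all $\ell$. Take $g$ from Lemma~\ref{lem:digits} with $B=4^N$, and define
\[
\psi:=\frac g3,\qquad \mu:=3\sum_{j\ge0}\sum_{\ell=1}^N4^{-(jN+\ell)}\,\delta_{2^{j/2}u_\ell}.
\]
The mass of $\mu$ is $3\sum_{n\ge1}4^{-n}=1$. For $H\in\calK$, the lemma gives, with absolute convergence,
\begin{equation}\label{eq:code}
I(H):=\int\psi\big(\tfrac12v^\top Hv\big)\,d\mu(v)=\sum_{j\ge0}\sum_{\ell=1}^N4^{-(jN+\ell)}\,b_j\big(h_\ell(H)\big).
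\end{equation}

Consider the continuous map $\varepsilon\mapsto\sum_{n\ge1}\varepsilon_n4^{-n}$ on the compact product space $\{-1,0,1\}^{\mathbb N}$. It is injective: if two sequences first differ at $n$, that term changes the sum by at least $4^{-n}$, while the later terms change it by at most $\frac23\,4^{-n}$. So its image $C\subseteq\R$ is compact, and each digit $\varepsilon_n(t)$ is continuous in $t\in C$. The uniformly convergent series
\[
h_\ell(\gamma(t)):=\sum_{j\ge0}\varepsilon_{jN+\ell}(t)\,2^{-j-1},\qquad \ell\in[N],
\]
define a continuous map $\gamma:C\to\Sym$. By \eqref{eq:code}, $I(H)\in C$ and $\gamma(I(H))=H$ for all $H\in\calK$. Extend $S\circ\gamma$ from the closed set $\gamma^{-1}(\calK)$ to a continuous $\phi:\R\to\R$ by Tietze's theorem. Then $\phi(I(H))=S(H)$ on $\calK$.
\end{proof}

\end{document}
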